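\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\w}{{\bf w}}
\newcommand{\wt}{{\bf w}^*}
\newcommand{\wh}{\hat{\bf w}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\be}{{\bf e}}
\newcommand{\bH}{{\bf H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Learning Nonsmooth Distributions Efficiently:\\ Rigorous Limits from Lattice Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$-dimensional data which are Gaussian except along one unknown direction, and learners of polynomial size. Our lower bounds assume that continuous learning with errors is hard, which follows from the worst-case quantum hardness of lattice problems. They rest on a reduction which does not need a periodic hidden distribution. We show that every distribution sharing $N^\epsilon$ moments with the Gaussian is undetectable, once it is blurred by inverse polynomial noise and carried by a fraction $N^{-\epsilon}$ of the examples. For every fixed bounded H\"older potential with a non-Gaussian first or second moment, iterated smoothing reaches any inverse polynomial accuracy with the fewest examples possible for an efficient learner, up to a factor $N^{1+\epsilon}$. For some of these potentials, all efficient predictors have nearly linear cumulative entropic risk, although the Bayes risk is logarithmic. For a family of $N$-dependent potentials we find the exact efficient learning curve and its threshold of retarded learning.
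\end{abstract}
PACS numbers: 87.10.+e, 05.20.-y, 02.50.-r

\medskip

Finding a single special direction in a cloud of otherwise Gaussian points is one of the basic models in the statistical mechanics of unsupervised learning \cite{BM,RV,BG}. In computer science it is called non-Gaussian component analysis. Its best known feature is retarded learning: nothing can be learnt about the direction until the number of examples per dimension passes a critical value.

Herschkowitz and Opper \cite{HO} treated this model by variational bounds on the cumulative entropic risk. They obtained a critical value which depends only on the second moment along the hidden direction. They also found that a discontinuous distribution may be replaced by a smoothed one without changing the asymptotic risk, and proposed smoothing as a practical route to optimal learning of nonsmooth distributions. This raises two questions. Can a practical method always approach the Bayes risk? If it cannot, is smoothing at least the best practical method?

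Bayes risks for related models are now known exactly \cite{Barbier}, but much less is known about the limits of efficient learners. Distributions which share many moments with the Gaussian are hard to detect by statistical queries \cite{DKS,DKRS}. Exact learning curves are known for low degree polynomials in spiked matrix models \cite{MW,FJSW}. For unrestricted algorithms, sharp results can be deduced from a conjecture which already specifies the threshold \cite{NW}. Hardness derived from worst-case problems began with Bruna, Regev, Song and Tang \cite{BRST}, see also \cite{GVV}. It covers periodic structures, and particular mixtures of them built for particular applications \cite{SZB,DKMR,Tiegel,HJ}. To our knowledge no such result applies to general moment matching distributions, or to a prescribed nonsmooth potential.

In this letter we give a reduction for fine structure of arbitrary shape, provided it lowers the density only slightly. The reduction knows the hidden projection of each example modulo a period. It adds up the target density over all candidate values of the projection, and it chooses the period at random. The true candidate then produces the target, and the false ones average out. Under the assumption of \cite{BRST}, this answers the first question in the negative. It answers the second in the affirmative for bounded H\"older potentials, up to a factor $N^{1+\epsilon}$ in the number of examples.

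We use the model of \cite{HO}. The direction $\wt$ is uniform on the unit sphere of $\mathbb{R}^N$, and $m$ examples are drawn independently from
\begin{equation}\label{model}
P(\x|\wt)=P_0(\x)\,f(\lambda),\qquad f=e^{-V},\qquad \lambda=\wt\cdot\x ,
\end{equation}
where $P_0$ is the standard Gaussian density. We call this the model $f$. We write $D\lambda=\phi(\lambda)d\lambda$ for the standard Gaussian measure on the line and use an overline for averages under $f(\lambda)D\lambda$. The letter $z$ always denotes an independent standard Gaussian variable. Smoothing at angle $\sigma$ is the operation
\begin{equation}\label{smooth}
f_\sigma(\lambda)=\E\, f(\lambda\cos\sigma+z\sin\sigma).
\end{equation}
It multiplies the $k$th Hermite coefficient of $f$ by $\cos^k\sigma$, and $-\ln f_\sigma$ is the potential $U_q$ of \cite{HO} with $q=\cos\sigma$. The {\em error} of a unit vector $\wh$ is its angle with the nearer of $\pm\wt$.

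A test, learner or predictor is {\em efficient} if it is computed by randomized Boolean circuits of size polynomial in $N$. Real numbers carry polynomially many bits, and exponentially small rounding errors are suppressed as usual. Two models are {\em indistinguishable} from $m$ examples if, for every efficient test, the two acceptance probabilities differ by $o(1)$. A quantity is {\em negligible} if it is $O(N^{-k})$ for every $k$. Since $m$ will be polynomial in $N$, a negligible change of $f$ in $L^1(D\lambda)$, including its normalization, has no effect. The constants $\epsilon>0$ and $C\ge1$ are arbitrary but independent of $N$. Functions may depend on $N$ unless we call them fixed.

Our only unproved hypothesis is the hardness of continuous learning with errors.

\medskip\noindent
{\bf Assumption (CLWE).} {\em Let $\bu$ be uniform on the unit sphere of $\mathbb{R}^n$ and let $\beta=n^{-K}$, where $K$ is any positive constant. A planted sample is a pair
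\begin{equation}\label{clwe}
(\y,\ b=n\,\bu\cdot\y+\beta z \bmod 1)
\end{equation}
with $\y$ standard Gaussian. In a null sample, $b$ is instead uniform and independent of $\y$. Circuits of size polynomial in $n$ distinguish planted samples with a common $\bu$ from null samples only with advantage $o(1)$.}

\medskip\noindent
It is proved in \cite{BRST} that an efficient distinguisher gives an efficient quantum algorithm which approximates the length of the shortest vector of every $n$-dimensional lattice within a polynomial factor. (That theorem requires $\gamma\ge2\sqrt n$ and a polynomial ratio $\gamma/\beta$. In its notation we have $\gamma=\sqrt{2\pi}\,n$.) A classical reduction from ordinary learning with errors is given in \cite{GVV}.

We begin with the general result. Fix $\kappa\in(0,1)$ and let $N^{-C}\le\ell\le N^{-\epsilon}$. We call $g$ a {\em fine structure of scale $\ell$} if
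\[
|g|\le N^C,\qquad |g(t)-g(t')|\le N^C|t-t'|^{1/C},
\]
and one of the following holds:
\begin{itemize}
\item[(A)] $g\ge-N^{-\epsilon}$, and $\int|g_\ell|\,D\lambda$ is negligible;
\item[(B)] $g\ge-\kappa$, and $g$ has period $\ell$ and zero mean over a period.
\end{itemize}
Case (B) is the familiar periodic one. Case (A) asks nothing of the shape of $g$, except that smoothing at angle $\ell$ erases it.

\begin{theorem}\label{main}
Assume CLWE. Let $f=f_0+g$, where $g$ is a fine structure of scale $\ell$, and let $m\le N^C$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $f_0\ge2\kappa$ is absolutely continuous and $m\ell^2\int (f_0'^2/f_0)\,D\lambda\le N^{-\epsilon}$;
\item[(ii)] $(f_0-\kappa)D\lambda/(1-\kappa)$ is the law of $\xi+\sqrt v\,z$, with a constant $v\in(0,1]$ and $\E\xi^2\le C$, and $m\ell^2\le N^{1-\epsilon}$.
\end{itemize}
Then the models $f$ and $f_0$ are indistinguishable from $m$ examples. Moreover, an efficient learner given $m$ examples of the model $f$ has error at most $\ell$ only with probability $o(1)$.
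\end{theorem}

The power of $N$ in (ii) cannot be increased beyond one. If $\overline\lambda$ stays away from zero, the sample mean already has error $O(\sqrt{N/m})$.

\medskip\noindent
{\em Proof.} Set
\[
n=\lfloor N^{\epsilon/20}\rfloor,\qquad \tau=2n^4\ell,\qquad \Delta=\tau\ln N .
\]
We write $f=\kappa(1+g/\kappa)+(1-\kappa)h$ with $h=(f_0-\kappa)/(1-\kappa)$. Each example is thus either {\em fine}, drawn from the model $1+g/\kappa$, or {\em coarse}, drawn from the model $h$. Replacing the fine examples by Gaussian vectors gives the model $f_0$.

{\em Step 1: the coarse examples leave a small sphere undetermined.} We claim that, up to $o(1)$ in total variation, the coarse examples and $\wt$ can be generated as follows. First draw the coarse examples, together with an $N\times n$ matrix $F$ with orthonormal columns and a vector $\ba$ orthogonal to these columns with $|\ba|^2=1-\tau^2$. Then draw an independent uniform unit vector $\bu\in\mathbb{R}^n$ and set
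\begin{equation}\label{embed}
\wt=\ba+\tau F\bu .
\end{equation}

In case (i), choose $(\ba,F)$ uniformly and generate the coarse examples from the direction $\ba/|\ba|$. When a direction $\w$ rotates at unit speed, $\sqrt{h(\w\cdot\x)}$ moves in $L^2(P_0)$ at speed $\frac12(\int h'^2/h\,D\lambda)^{1/2}$. Since $f_0-\kappa\ge f_0/2$, the squared Hellinger distance from the correct joint law is
\[
O\Big(m\tau^2\int (f_0'^2/f_0)\,D\lambda\Big)=O(n^8N^{-\epsilon})=o(1).
\]

In case (ii) we use a Hubbard--Stratonovich decomposition, as in \cite{BB}. A related device for lattice problems appears in \cite{BD}. We may assume $m\ge N$. Reveal the variable $\xi_i$ behind each coarse example $\x_i$, and put
\[
S=\sum_i\x_i\x_i^T,\qquad B=(v^{-1}-1)(\|S\|I-S)\succeq0 .
\]
On the sphere, the posterior density of $\wt$ is proportional to $\exp(\frac12\w^TB\w+v^{-1}\sum_i\xi_i\x_i\cdot\w)$. Reveal also ${\bf r}=B^{1/2}\wt+{\bf z}$, with ${\bf z}$ a standard Gaussian vector. This cancels the quadratic term, and the posterior becomes proportional to $e^{\bH\cdot\w}$ with
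\[
\bH=v^{-1}\sum_i\xi_i\x_i+B^{1/2}{\bf r}.
\]
The components of the $\x_i$ orthogonal to $\wt$ are Gaussian and $\E\xi^2\le C$. Hence $\|S\|$, and then $|\bH|$, are $O(m)$ in probability.

Let $\varrho$ be the length of the part of $\wt$ orthogonal to $\bH$. On each hemisphere, the cap $\varrho\le2\tau$ has at least $2^{N-1}$ times the area of the cap $\varrho\le\tau$, and $\bH\cdot\w$ varies on it by at most $4\tau^2|\bH|$. So the posterior probability of $\varrho\le\tau$ is at most $2^{1-N}e^{4\tau^2|\bH|}$. This tends to zero in probability because $m\tau^2=o(N)$. Now condition on the component of $\wt$ along $\bH$, with $\varrho>\tau$. The orthogonal part is uniform on a sphere. It therefore has the law of $\sqrt{\varrho^2-\tau^2}\,\be+\tau F\bu$, where $(\be,F)$ is a uniform orthonormal frame orthogonal to $\bH$. This proves the claim.

{\em Step 2: Gaussian vectors with a known residue.} Fix $(\ba,F)$ and let $L$ be any number in $[\tau/n,\tau/(n-1)]$. Put $c=\tau/(nL)$, which lies in $[1-1/n,1]$. Read CLWE samples $(\y,b)$, keeping each with probability $\exp(-(c^{-2}-1)|\y|^2/2)$, until one is kept. Each trial succeeds with probability $c^n\ge1/4$, and for the kept sample $\y/c$ is standard Gaussian. Let $\x$ be $F\y/c$ plus a standard Gaussian vector in the orthogonal complement of the columns of $F$. Then $\x$ has law $P_0$, whatever the value of $L$.

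Put $\lambda_0=\ba\cdot\x$. By (\ref{embed}), $\lambda=\lambda_0+Ln\,\bu\cdot\y$. We can compute the set of {\em candidates}
\[
\Lambda=\lambda_0+Lb+L\mathbb{Z}.
\]
For planted samples, $\Lambda=\lambda+L\beta z+L\mathbb{Z}$. For null samples, $\Lambda$ is a uniform translate of $L\mathbb{Z}$, independent of $\x$.

{\em Step 3: imprinting the fine structure.} We construct an efficiently computable weight $W$ with $0\le W\le N^{O(1)}$ and
\begin{equation}\label{goal}
\E[W|\x]=\begin{cases}1+g(\lambda)/\kappa&\text{for planted samples},\\ 1&\text{for null samples},\end{cases}
\end{equation}
up to an error $o(1/m)$ in $L^1(P_0)$, for every $\bu$. Accepting $\x$ with probability proportional to $W$ then produces, in polynomially many trials, a fine example in the first case and a Gaussian vector in the second. The error is $o(1/m)$ in total variation.

In case (B), take $L=\tau/n$, which is a multiple of $\ell$. Let $W=1+g(t)/\kappa$ for any $t\in\Lambda$.

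In case (A), draw a new period for each trial,
\[
L=L_0+2\ell z,\qquad L_0=\frac\tau n+\frac{\tau}{2n^2}.
\]
It lies in the allowed interval except with negligible probability. Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Set
\begin{equation}\label{weight}
W=1+\frac1\kappa\sum_{t\in\Lambda}g(t)\,\chi\Big(\frac{t-\lambda_0}{\Delta}\Big).
\end{equation}
For large $N$ there are at most $4n\ln N+1\le n^2$ nonzero terms, each at least $-N^{-\epsilon}$. So $W\ge0$.

In both cases, the H\"older bound on $g$ allows us to choose $K$ so large that deleting the noise $L\beta z$ changes $W$ by $o(1/m)$ in mean. It also allows us to tabulate $g$ to the required accuracy on $|t|\le2\ln N$ with polynomially many entries. Other arguments are needed only with negligible probability. With the noise deleted, (\ref{goal}) is immediate in case (B).

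For case (A) we need the following estimate. Let $T$ be Gaussian with mean in $[-1,1]$ and variance in $[\frac12,1]$, let $T'$ be any random variable, and let $2\ell\le s\le\Delta/n$. Then, uniformly,
\begin{equation}\label{average}
\E\,\big|\,\E_z\, g(T+sz)\,\chi(T'+sz/\Delta)\,\big|\quad\text{is negligible.}
\end{equation}
To see this, expand $\chi$ around $T'$ to a fixed order $r$. The remainder contributes $O(N^Cn^{-r})$, and $r$ is arbitrary. The Taylor polynomial is a combination, with bounded coefficients, of the Hermite polynomials $H_j(z)$, $j<r$. Put $G(t)=g_\ell(t/\cos\ell)=\E\,g(t+z\sin\ell)$ and $s'=(s^2-\sin^2\ell)^{1/2}\ge s/2$. Differentiating the identity $\E g(t+sz)=\E G(t+s'z)$ $j$ times gives
\[
\E_z\,H_j(z)\,g(t+sz)=(s/s')^j\,\E_z\,H_j(z)\,G(t+s'z).
\]
Under the centered Gaussian of variance $\cos^2\ell$, the function $G$ has negligible $L^1$ norm by (A). Since $|G|\le N^C$, its $L^4$ norm is negligible too. The law of $T+s'z$ has a density of bounded $L^2$ norm relative to this Gaussian. So $\E\,G(T+s'z)^2$ is negligible by the Cauchy--Schwarz inequality, and (\ref{average}) follows.

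For planted samples the candidates are $\lambda+kL$. Except with negligible probability, $|\lambda-\lambda_0|\le\Delta$. Then the term $k=0$ in the sum (\ref{weight}) is exactly $g(\lambda)$, and only $|k|\le n^2$ contribute. For $k\ne0$, the average over $L$ is of the form (\ref{average}) with $T=\lambda+kL_0$ and $s=2\ell|k|$. So the false candidates contribute negligibly.

For null samples, the mean of the sum given $\x$ and $L$ is
\[
\frac1L\int g(\lambda_0+t)\chi(t/\Delta)\,dt
=\frac1L\int \E_z\, g(\lambda_0+t+2\ell z)\,\chi\Big(\frac{t+2\ell z}{\Delta}\Big)dt .
\]
The range $|t|>3\Delta$ contributes negligibly, and (\ref{average}) with $T=\lambda_0+t$ covers the rest. This proves (\ref{goal}).

{\em Step 4: conclusion.} The positions and values of the coarse examples, and the pair $(\ba,F)$, are independent of the CLWE samples. Filling the remaining positions by Step 3 gives the model $f$ with direction (\ref{embed}) from planted samples, and the model $f_0$ from null samples. By averaging, the choices of Step 1 can be frozen into the circuit without reducing its advantage. Since $N$ is polynomial in $n$, an efficient test between the two models contradicts CLWE.

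If $\wh$ has error at most $\ell$, one of the vectors $\hat\bu=\pm F^T\wh/\tau$ is within $n^{-4}$ of $\bu$. On $n$ unused planted samples, all the numbers $b-n\hat\bu\cdot\y$ are then within $1/4$ of an integer, with probability $1-o(1)$. On null samples this happens for one of the two signs with probability at most $2^{1-n}$. So a successful learner also contradicts CLWE. \qed

As a first consequence we obtain a counterpart, for all efficient tests, of the statistical query bounds of \cite{DKS,DKRS}.

\begin{theorem}\label{moments}
Assume CLWE. Let $\xi$ be any random variable whose first $N^\epsilon$ moments are those of the standard Gaussian. Let $N^{-C}\le\sigma\le1$ and $\eta\le N^{-\epsilon}$. Suppose that $\lambda$ is distributed as $\xi\cos\sigma+z\sin\sigma$ with probability $\eta$, and is standard Gaussian otherwise. Then polynomially many examples are indistinguishable from pure Gaussian data.
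\end{theorem}

\noindent
{\em Proof.} Let $\ell=N^{-\epsilon/3}$, and let $p^s$ be the density of $\xi\cos s+z\sin s$. Smoothing preserves the matched moments, so by absorbing part of it into $\xi$ we may assume $\sigma\le\ell/2$. Let $k$ be the largest even integer not above $N^\epsilon$. Taylor's formula gives
\[
|\E e^{it\xi}-e^{-t^2/2}|\le 2t^k\,(k-1)!!/k!\le2(et^2/k)^{k/2}.
\]
In the Fourier inversion of $p^\ell-\phi$, use this bound for $|t|\le\sqrt k/2$ and the factor $e^{-t^2\sin^2\ell/2}$ elsewhere. It follows that $\sup|p^\ell-\phi|\le\exp(-cN^{\epsilon/3})$ for some $c>0$. By Markov's inequality with a moment of order about $\ln^2N$, every $p^s$ has negligible mass outside $|\lambda|\le\ln N$. So $\int|p^\ell-\phi|\,d\lambda$ is negligible.

Comparing the Gaussian kernels of widths $\tan\sigma$ and $\tan\ell\ge2\tan\sigma$, we find
\[
p^\sigma(\lambda)+|(p^{\sigma})'(\lambda)|\le O(\sigma^{-2})\,p^\ell\Big(\lambda\frac{\cos\ell}{\cos\sigma}\Big)\le N^{O(1)}\phi(\lambda)
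\qquad(|\lambda|\le2\ln N).
\]
Thus $g=\eta\,(p^\sigma/\phi-1)\,\chi(\lambda/\ln N)$ has polynomially bounded size and Lipschitz constant, and $g\ge-\eta$. The cutoff is a negligible change in $L^1$. Smoothing contracts $L^1$ and $(p^\sigma/\phi)_\ell=(p^\ell/\phi)_\sigma$, so (A) holds. Apply Theorem \ref{main}(i) with $f_0=1$ and $\kappa=1/2$. \qed

We next turn to a fixed potential and to the smoothing method. Let $c_k$ be the coefficients of $f$ in the orthonormal Hermite basis, and define
\begin{equation}\label{JM}
J(s)=\int (f_s')^2\,D\lambda=\sum_kk\,c_k^2\cos^{2k}s,\qquad
M(\sigma)=\max_{\sigma\le s\le1/2}\ \frac1{s^2J(s)} .
\end{equation}
For bounded $V$, $J(s)$ is the Fisher information of the smoothed model up to a constant factor. The analogous quantity for location estimation was studied in \cite{GLPV}. The maximum in (\ref{JM}) expresses that an efficient learner must pay for the least informative scale on its way to the accuracy $\sigma$, however informative the finer scales are.

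\begin{theorem}\label{optimal}
Let $f$ be fixed and bounded, with $\overline\lambda\ne0$ or $\overline{\lambda^2}\ne1$, and let $N^{-C}\le\sigma\le1/2$.
\begin{itemize}
\item[(a)] Iterated smoothing is efficient and reaches error at most $\sigma$, with probability $1-o(1)$, from $O(M(\sigma)N\ln^3N)$ examples.
\item[(b)] Assume CLWE, and let $V$ be bounded and uniformly H\"older continuous. With $m\le N^{-\epsilon}M(\sigma)$ examples, every efficient learner has error at most $\sigma$ only with probability $o(1)$.
\end{itemize}
\end{theorem}

\noindent
{\em Proof.} (a) With $N\ln N$ examples, the sample mean or an extreme eigenvector of the sample second moment matrix has error $o(1)$. If $f$ is even, the sign of $\wt$ is irrelevant. Otherwise some odd $c_k$ is nonzero, and the empirical mean of $H_k(\wh\cdot\x)$ on $N$ new examples determines the sign. So we may start with $\wh$ at an angle $\theta\le s=1/2$ from $\wt$.

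In each round we take $m'=\lceil N\ln^2N/(s^2J(s))\rceil$ new examples and compute the gradient of the smoothed density,
\[
\bv=\frac1{m'}\sum_if_s'(\wh\cdot\x_i)\,\big(\x_i-(\wh\cdot\x_i)\wh\big).
\]
We rotate $\wh$ by the angle $s/4$ towards $\bv$, replace $s$ by $0.8s$, and stop when $s\le\sigma$. The functions $f_s'$ can be tabulated to inverse polynomial accuracy.

Write $\wt=\wh\cos\theta+\be\sin\theta$, with $\be$ a unit vector orthogonal to $\wh$. The Hermite expansion gives
\[
\E\bv=\be\,\sin\theta\sum_kk\,c_k^2\cos^ks\,\cos^{k-1}\theta,\qquad
\E|\bv-\E\bv|^2\le\|f\|_\infty\frac{NJ(s)}{m'} .
\]
For $\theta\le s$ the sum is at least $J(s)$. By Chebyshev's inequality, $|\bv-\E\bv|\le sJ(s)/100$ except with probability $O(\ln^{-2}N)$. On this event, if $\theta\ge s/2$, then $\bv/|\bv|$ is within $0.05$ of $\be$, and the new angle is at most $\theta-s/4+s/40\le0.8s$. If $\theta<s/2$, the new angle is at most $0.75s$ in any case. So the relation $\theta\le s$ is preserved. There are $O(\ln N)$ rounds, which proves (a).

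(b) We may assume $m\ge1$. Let $s$ attain the maximum in (\ref{JM}), so that $ms^2J(s)\le N^{-\epsilon}$. Since $J(s)\ge J(1/2)>0$, we have $s=O(N^{-\epsilon/2})$, and $m$ is polynomial in $N$. Let $\mathcal T$ denote smoothing at angle $s$, and put
\[
r=\lceil\sqrt{\ln N}\,\rceil,\qquad \ell=sN^{\epsilon/5},\qquad \tilde g=(1-\mathcal T)^rf .
\]
With $\chi_N(\lambda)=\chi(\lambda/\ln N)$, set $g=\chi_N\tilde g$ and $f_0=\chi_N(f-\tilde g)+1-\chi_N$. Then $f_0+g$ differs negligibly from $f$.

Let $\delta$ be a H\"older exponent of $f$. The binomial expansion $\tilde g=\sum_j(-1)^j\binom rj(\mathcal T^jf-f)$ and $2^r=N^{o(1)}$ show that $|g|\le N^{o(1)}s^\delta$, and that $g$ has H\"older constant $N^{o(1)}$. In particular $f_0$ is bounded below by a positive constant. The $k$th Hermite coefficient of $\tilde g_\ell$ is $c_k$ times
\[
\cos^k\ell\,(1-\cos^ks)^r\le e^{-k\ell^2/2}(ks^2/2)^r\le(rs^2/\ell^2)^r ,
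\]
which is negligible uniformly in $k$. So $g$ is a fine structure of type (A), with a smaller $\epsilon$.

Finally, $1-(1-t)^r\le rt$ on $[0,1]$ gives $\int((f-\tilde g)')^2D\lambda\le r^2J(s)$. Hence
\[
m\ell^2\int (f_0'^2/f_0)\,D\lambda\le N^{-3\epsilon/5+o(1)} .
\]
Theorem \ref{main}(i) excludes error at most $\ell$, and $\ell\ge\sigma$. \qed

The logarithm of the efficient sample complexity is therefore $\ln M(\sigma)$, with an additive uncertainty of $(1+o(1))\ln N$ which does not grow with the required accuracy.

For illustration, we return to the limit $m/N\to\alpha$ and decorate the Gaussian example of \cite{HO}. Fix $0<A\le1$, and let $f_0D\lambda$ be the centered Gaussian of variance $1+A$. Let $\Pi\ge0$ have period $1/N$ and mean one, and consist of triangular peaks of half-width $N^{-12}$ centered at the multiples of $1/N$. We take
\begin{equation}\label{comb}
f=f_0+(\Pi-1)/3 .
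\end{equation}
The peaks change each fixed moment negligibly. The critical value of \cite{HO} is thus $\alpha_{lb}=(1-\overline{\lambda^2})^{-2}\to A^{-2}$.

\begin{theorem}\label{curve}
In the model (\ref{comb}), exhaustive search reaches error at most $1/N$ from $4N$ examples, with probability $1-o(1)$. Assuming CLWE, the largest limiting value of $\E(\wh\cdot\wt)^2$ over efficient learners is, for every $\alpha>0$,
\begin{equation}\label{pca}
\max\Big\{0,\ \frac{\alpha A^2-1}{\alpha A^2+A}\Big\}.
\end{equation}
\end{theorem}

\noindent
{\em Proof.} Take an $N^{-13}$-net of the sphere with at most $(3N^{13})^N$ points. Score a point $\w$ by the number of examples for which $\w\cdot\x$ is within $2N^{-12}$ of a multiple of $1/N$, and output a point of highest score. With probability $1-o(1)$, all $|\x_i|\le N$ and more than $1.2N$ of the $4N$ examples come from the peaks. The net point nearest to $\wt$ then scores at least $1.2N$.

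If $\w$ has error above $1/N$, then $\w\cdot\x$ contains an independent Gaussian term of standard deviation at least $1/(2N)$. Each example therefore counts with probability $O(N^{-11})$. The probability that some such net point scores $1.2N$ is at most $(3N^{13})^N2^{4N}O(N^{-11})^{1.2N}=o(1)$.

For the second claim, Theorem \ref{main} applies to $m+N$ examples, in cases (B) and (i), with $\kappa=1/3$ and $\ell=1/N$. Run a learner on $m$ of them and average $(\wh\cdot\x)^2$ over the others. In both models this average is $1+A(\wh\cdot\wt)^2+o(1)$ in probability. So an efficient learner has the same mean squared overlap in the models $f$ and $f_0$, up to $o(1)$.

In the model $f_0$ the posterior is proportional to $\exp(\frac{A}{2(1+A)}\w^TS\w)$, with $S=\sum_i\x_i\x_i^T$. Sign changes and exchanges of coordinates in the eigenbasis of $S$ show that the posterior mean of $\w\w^T$ is diagonal, with entries ordered like the eigenvalues. Hence the top eigenvector of $S$, which is efficiently computable, maximizes the mean squared overlap. Its squared overlap converges to (\ref{pca}) for $\alpha>1$ \cite{Paul}. The case $\alpha\le1$ follows because the optimal overlap increases with $m$. \qed

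In this model $\alpha_{lb}$ is exactly the end of retarded learning for efficient learners. For small $A$ it lies arbitrarily far above the point where unrestricted learners succeed.

We come finally to the growth of the cumulative entropic risk of \cite{HO},
\[
R_m(\hat P)=\sum_{t=0}^{m-1}\E\int d\x\,P(\x|\wt)\ln\frac{P(\x|\wt)}{\hat P_t(\x|\x^t)} .
\]
We call the predictor $\hat P$ efficient if the ratios $\hat P_t(\x|\x^t)/P_0(\x)$ are efficiently computable. For $0<\delta<1/20$ consider the fixed, bounded, $\delta$-H\"older potential given by
\begin{equation}\label{lacunary}
e^{-V(\lambda)}\propto2+\cos\lambda+\sum_{j\ge j_0}\omega_j^{-\delta}\cos(\omega_j\lambda),\qquad\omega_j=2^{2^j},
\end{equation}
where $j_0$ is so large that $\sum_{j\ge j_0}\omega_j^{-\delta}\le1/2$.

\begin{theorem}\label{risk}
For the potential (\ref{lacunary}) and $N\le m\le N^C$, the Bayes risk is $R_m^{Bayes}=O(N\ln m)$. Assuming CLWE, there is $c>0$ such that every efficient predictor has $R_m(\hat P)\ge c\,m^{1-8\delta}$ for all large $N$.
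\end{theorem}

\noindent
{\em Proof.} The variational upper bound of \cite{HO} gives
\[
R_m^{Bayes}\le-\ln\int d\mu(\w)\,e^{-m\,{\rm KL}(\wt,\w)} ,
\]
where $\mu$ is the uniform measure and ${\rm KL}(\wt,\w)$ is the relative entropy of $P(\cdot|\wt)$ with respect to $P(\cdot|\w)$. Since $f$ is H\"older continuous and bounded below, ${\rm KL}(\wt,\w)=O(|\w-\wt|^{2\delta})$. A cap of radius $r=m^{-1/(2\delta)}$ has measure at least $(r/3)^N$, and the first claim follows.

For the second, let $j$ be the first index with $\omega_j\ge m^2$, so that $\omega_j<m^4$. Let $g$ be the part of $f$ formed by the terms of index at least $j$, and let $f_0=f-g$. Then $|g|=O(m^{-2\delta})$, and $g$ is a fine structure of type (A) with $\ell=m^{1/4}/\omega_j$. Also $\int (f_0'^2/f_0)D\lambda=O(\omega_{j-1}^2)=O(\omega_j)$, and $m\ell^2\omega_j\le m^{-1/2}$. By Theorem \ref{main}(i), $f$ and $f_0$ are indistinguishable from $2m$ examples.

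Put $I(f)=\int f\ln f\,D\lambda$. By strong convexity of $t\ln t$ on bounded intervals,
\[
I(f)-I(f_0)\ge\int g\,(1+\ln f_0)\,D\lambda+c_1\int g^2D\lambda
\]
for some $c_1>0$. The $k$th derivative of $(1+\ln f_0)\phi$ has $L^1$ norm $O(\omega_j^{k/2})$, so repeated integration by parts shows that the first integral is negligible. The second is of order $\omega_j^{-2\delta}$. Hence
\begin{equation}\label{gap}
I(f)-I(f_0)\ge c_2\,m^{-8\delta},\qquad c_2>0 .
\end{equation}

Train the predictor on the first $m$ examples, and define
\[
\Phi(\x)=\frac1m\sum_{t<m}\ln\Big(\frac1m+\min\Big\{\frac{\hat P_t(\x|\x^t)}{P_0(\x)},\,m\Big\}\Big).
\]
Then $|\Phi|\le\ln(2m)$, and $\int e^\Phi P_0\,d\x\le1+1/m$ by Jensen's inequality. In the model $f_0$, the Gibbs inequality bounds the mean of $\Phi$ on a new example by $I(f_0)+1/m$, for all training data and all $\wt$. In either model, the average of $\Phi$ over the other $m$ examples is within $m^{-0.45}$ of this conditional mean, with probability $1-o(1)$.

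Comparing that average with $I(f_0)+2m^{-0.45}$ is an efficient test. So in the model $f$, too, the conditional mean of $\Phi$ is at most $I(f_0)+3m^{-0.45}$ with probability $1-o(1)$. Since $\ln\rho\le\ln(m^{-1}+\min\{\rho,m\})+\rho/m$, undoing the truncation costs at most $\|f\|_\infty/m$. On this event, the average over $t$ of the relative entropies in $R_m$ is at least $I(f)-I(f_0)-4m^{-0.45}$. It is nonnegative otherwise. The claim follows from (\ref{gap}) and $8\delta<0.4$. \qed

In summary, under one standard hardness assumption, an efficient learner cannot use weak fine structure of any shape while it lies well below the accuracy which the coarser features supply. For bounded H\"older potentials this makes the smoothing proposed in \cite{HO} nearly optimal among efficient methods, even where the Bayes risk is out of their reach. Two restrictions remain. Theorem \ref{moments} needs polynomially many matched moments and the dilution $N^{-\epsilon}$, neither of which is needed for statistical queries. The two bounds of Theorem \ref{optimal} differ by a factor of about $N$, which we have recovered only when the coarse part is a Gaussian mixture, in Theorem \ref{main}(ii). We do not know whether these restrictions can be removed.

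\end{document}
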